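\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath}
\usepackage[sort&compress,square,numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\card}{\mathrm{card}\,}

\begin{document}

\title{Triangular versus Gaussian Weights in Non-Local Means: Sharp Oracle Ratios and Exact Risk Exponents on Two-Tone Textures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Optimal Weights Filter of Jin, Grama and Liu replaces the Gaussian kernel of non-local means by a triangular kernel with a local bandwidth. We measure what this gains, and what is left to gain. For the oracle filters, searching over all $n$ pixels, the largest possible gain in mean square error is of exact order $(\ln n)^{1/3}$ against Gaussian weights tuned at each pixel, and $n^{1/4}$ against one bandwidth for the whole image. For the computable filters with sample splitting, the kernel changes the power of the window size $M$ in the risk. On two-tone textures, with patches of size $\ln M\ll m\leq M^{o(1)}$ and normalized patch separation $\gamma$, we find the exact risk exponents of the Optimal Weights Filter, of the best Gaussian filter and of the best non-increasing kernel. In this model the Gaussian kernel is never optimal. The Optimal Weights Filter has the better exponent of the two if and only if $\gamma^2>50/69$, and the optimal one if and only if $\gamma^2\geq 5/6$. Triangular weights with a different offset are optimal for every $\gamma$.
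\end{abstract}

\medskip\noindent\textit{Keywords}: Non-local means, choice of the kernel, oracle, lower bounds, moderate deviations.

\section{Introduction}

Consider an image observed in Gaussian white noise,
\begin{equation}
Y(x)=f(x)+\varepsilon(x),\quad x\in\mathbf I,
\end{equation}
where $\mathbf I$ is a square grid of $n$ pixels, $f:\mathbf I\to\mathbb R$ is unknown, and the $\varepsilon(x)$ are independent centered normal variables with known variance $\sigma^2>0$. The Non-Local Means filter of Buades, Coll and Morel (2005 \citep{BCM}) estimates $f(x_0)$ by an average of the $Y(x)$ with weights proportional to $K(\rho(x)/H)$. Here $\rho(x)$ measures the dissimilarity of $x$ and $x_0$, the kernel $K$ is Gaussian, and $H$ is a bandwidth.

Jin, Grama and Liu (2011 \citep{JGL}; see also \citep{JGKL}) choose the weights by minimizing an upper bound of the risk. As in Sacks and Ylvisaker (1978 \citep{SY}), this leads to the triangular kernel, with a bandwidth that varies from pixel to pixel. They conclude that this kernel is preferable, and their simulations agree. Their convergence theorems do not separate the two kernels, however, since Gaussian weights also attain the optimal rate on H\"older classes \citep{JGL2}. We study two problems raised by this situation.

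The first problem is to find how much the optimization can gain when the dissimilarities $|f(x)-f(x_0)|$ are known. Taking the whole image as search window, we determine the largest ratio of the true mean square errors over all images. It is of order $(\ln n)^{1/3}$ if the Gaussian filter may tune its bandwidth at each pixel, and of order $n^{1/4}$ if it must use a single bandwidth.

The second problem is to find how far the computable filter, which estimates the dissimilarities from noisy patches, is from the best that a kernel can do. We treat the version with sample splitting, for which the convergence theorems of \citep{JGL} are stated. On two-tone textures, when the search window has $M$ pixels and the patch size satisfies $\ln M\ll m\leq M^{o(1)}$, we prove a lower bound for all non-increasing kernels and show that it is attained. We also compute the exact exponents of the Optimal Weights Filter and of the best Gaussian filter. Depending on the contrast, either can beat the other by a power of $M$.

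Our main idea is that Gaussian weights cannot reject a large population of wrong pixels without becoming very unequal on the right ones. With exact dissimilarities this costs only a power of a logarithm. With noisy distances even identical patches receive unequal weights, and a power of the sample size is lost.

In classical smoothing the usual kernels differ only by constant factors (Epanechnikov, 1969 \citep{Ep}). For non-local means, compactly supported kernels were recommended by Goossens, Luong, Pi\v zurica and Philips (2008 \citep{GLPP}) and by Duval, Aujol and Gousseau (2011 \citep{DAG}). The latter also argue for local bandwidths, using toy images related to ours. Postec, Froment and Vedel (2013 \citep{PFV}) observe experimentally that noisy distances spoil large windows. The risk bounds of Arias-Castro, Salmon and Willett (2012 \citep{ASW}) and of Maleki, Narayan and Baraniuk (2012 \citep{MNB}) are derived mainly for threshold weights, and \citep{ASW} notes that the effect of the photometric kernel is less understood than that of the spatial one. We know of no earlier sharp comparison of the two kernels for this filter.

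Two tools come from other fields. The greedy selection in Lemma \ref{greedy} is borrowed from facility location \citep{MP,BCIS}. The Gaussian weights are analyzed as in the random energy model of Derrida (1981 \citep{De}), which Biroli and M\'ezard (2024 \citep{BM}) have applied to kernel density estimation.

The filters are defined in Section \ref{constr} and the theorems are stated in Section \ref{main}. Section \ref{num} compares the exponents, and Section \ref{proofs} contains the proofs.

We end with some notation. We write $a^+=\max(a,0)$. \emph{Weights} are always non-negative with sum $1$. The letters $c,C$ denote positive absolute constants, and $c_K,C_K$ positive constants depending only on the kernel $K$; they may change from line to line.

\section{\label{constr}Construction of the estimators}

For a non-negative function $\rho$ on a finite set of pixels, let $w_\rho$ be the weights minimizing
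\begin{equation}
g_\rho(w)=\Big(\sum_y w(y)\rho(y)\Big)^2+\sigma^2\sum_y w(y)^2.
\end{equation}
They are uniform if $\rho\equiv0$. Otherwise, by Theorem 1 of \citep{JGL},
\begin{equation}\label{tri}
w_\rho(y)=\frac{(a-\rho(y))^+}{\sum_z(a-\rho(z))^+},\qquad\text{where}\quad \sum_y\rho(y)(a-\rho(y))^+=\sigma^2.
\end{equation}

We first define the oracle filters, whose search window is $\mathbf I$. Put $\rho_x(y)=|f(y)-f(x)|$. The risk at $x$ of the average with non-random weights $w$ is
\[
R_x(w)=\Big(\sum_{y\in\mathbf I}w(y)(f(y)-f(x))\Big)^2+\sigma^2\sum_{y\in\mathbf I}w(y)^2\leq g_{\rho_x}(w).
\]
The oracle of \citep{JGL} uses $w_x^*=w_{\rho_x}$; we write $g_x^*=g_{\rho_x}(w_x^*)$. Let $w_x^{K,H}$ be the weights proportional to $K(\rho_x/H)$, and let $G(t)=e^{-t^2}$. We shall compare
\begin{gather*}
\MSE^*(f)=\frac1n\sum_xR_x(w_x^*),\\
\MSE^{\rm loc}_G(f)=\frac1n\sum_x\inf_{H>0}R_x(w_x^{G,H}),\qquad
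\MSE^{\rm glob}_K(f)=\inf_{H>0}\frac1n\sum_xR_x(w_x^{K,H}).
\end{gather*}

We next define the computable filters, with the splitting of \citep[Section 3]{JGL}. Fix a pixel $x_0$, a square search window centered at $x_0$, and a square patch shape. All patches used are assumed to lie inside the image. Call an offset $(i,j)$ even or odd according to the parity of $i+j$, and give each pixel the parity of its offset from $x_0$. Let $\mathbf U$ be the set of even pixels of the search window, and $\mathbf V$ the set of odd offsets of the patch. Put $M=\card\mathbf U$, $m=\card\mathbf V$, and
\[
d^2(x)=\frac1m\sum_{z\in\mathbf V}\big(Y(x+z)-Y(x_0+z)\big)^2,\quad x\in\mathbf U.
\]
A \emph{monotone filter} is an estimate $\widehat f(x_0)=\sum_{x\in\mathbf U}w(x)Y(x)$ whose weights are functions of $f$ and of the odd observations, and satisfy $w(x)\geq w(y)$ whenever $x,y\neq x_0$ and $d(x)\leq d(y)$. This covers every non-increasing kernel, with any central weight, even if its shape and bandwidth are chosen after seeing the distances and the true image. Three cases concern us.
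\begin{itemize}
\item The Optimal Weights Filter $\widehat f_{\rm OW}$ uses $w_\rho$ with $\rho=(d-\sqrt2\sigma)^+$.
\item The filter $\widehat f_k$ uses $w_\rho$ with $\rho=(d-d_{(k)})^+$, where $d_{(k)}$ is the $k$-th smallest of the $d(x)$, $x\neq x_0$.
\item The Gaussian filter $\widehat f_{G,H}$, $0<H\leq\infty$, has weights proportional to $e^{-d^2(x)/H^2}$ for $x\neq x_0$. As is usual, $x_0$ receives the largest of the other weights.
\end{itemize}

\section{\label{main}Main results}

We start with the oracle filters. List the pixels by increasing gray level. A \emph{run} is a set $\mathbf J$ of consecutive pixels of this list such that $\sum_{x\in\mathbf J}(f(x)-z)^2\leq\sigma^2$ for $z=\min_{\mathbf J}f$ or for $z=\max_{\mathbf J}f$. Let $\kappa(f)$ be the least number of runs in a partition of $\mathbf I$.

\begin{theorem}\label{T1}
For every image $f$,
\[
c\,\frac{\sigma^2\kappa(f)}n\leq\MSE^*(f)\leq\frac1n\sum_xg_x^*\leq3\,\frac{\sigma^2\kappa(f)}n.
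\]
\end{theorem}

The bound $g_x^*$ ignores cancellations in the bias. Theorem \ref{T1} shows that, on average over the image, this loses at most a constant factor. We can therefore compare true errors in the next two theorems.

\begin{theorem}\label{T2}
For all sufficiently large $n$,
\[
c(\ln n)^{1/3}\leq\sup_f\frac{\MSE_G^{\rm loc}(f)}{\MSE^*(f)}\leq C(\ln n)^{1/3}.
\]
\end{theorem}

\begin{theorem}\label{T3}
Let $K:[0,\infty)\to[0,1]$ be continuous and non-increasing, with $K(0)=1$ and $\int_0^\infty t^2K(t)\,dt<\infty$. For all sufficiently large $n$,
\[
c_Kn^{1/4}\leq\sup_f\frac{\MSE_K^{\rm glob}(f)}{\MSE^*(f)}\leq C_Kn^{1/4}.
\]
\end{theorem}

Both lower bounds are given by explicit images with values in $[0,2\sigma]$. Theorem \ref{T3} applies to the Gaussian kernel and to the triangular kernel itself. Thus a polynomial advantage of the oracle can come from its local bandwidth, but not from its kernel alone.

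We now turn to the computable filters. Let $M\to\infty$ with $\sigma$ fixed; the image and the patch size depend on $M$. Define the normalized separation of $x\in\mathbf U$ from $x_0$ by
\[
\gamma(x)=\frac1{\sigma^2\sqrt{12m\ln M}}\sum_{z\in\mathbf V}\big(f(x+z)-f(x_0+z)\big)^2.
\]
For a constant $\gamma>0$ we assume the following, with terms $o(1)$ uniform in $x$.
\begin{itemize}
\item[(A1)] $m/\ln M\to\infty$ and $m=M^{o(1)}$.
\item[(A2)] On $\mathbf U$ the image takes two values, $f(x_0)$ and $f(x_0)+\delta$, with $\ln|\delta|=o(\ln M)$. Pixels with the second value are called \emph{wrong}.
\item[(A3)] The $\gamma(x)$ are uniformly bounded, and $M^{1-o(1)}$ pixels have $\gamma(x)=0$. All wrong pixels have $\gamma(x)\geq\gamma-o(1)$, and $M^{1-o(1)}$ of them have $\gamma(x)\leq\gamma+o(1)$.
\end{itemize}
The simplest example consists of alternating stripes one pixel wide, with contrast given by $\delta^2=\gamma\sigma^2\sqrt{12\ln M/m}$. Under (A1) it satisfies (A2) and (A3) at every pixel away from the border. Any fixed two-tone pattern with an odd period in both directions also satisfies them at such a contrast, with a constant $\gamma$ depending on the pattern and the pixel.

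Our first result is the lower bound. Put
\begin{equation}\label{Estar}
t_*=\big(\sqrt{1+2\gamma^2}-2\gamma\big)^+,\qquad E_*=1-t_*^2=\max_{t\geq0}\min\{1-t^2,\,2\gamma^2+4\gamma t\}.
\end{equation}

\begin{theorem}\label{T4}
Assume (A1)--(A3). Every monotone filter satisfies
\[
\mathbb E\big(\widehat f(x_0)-f(x_0)\big)^2\geq M^{-E_*+o(1)}.
\]
The filter $\widehat f_k$ attains this exponent for a suitable non-random $k=M^{E_*+o(1)}$.
\end{theorem}

The next theorem places the two known filters with respect to this bound. Put
\[
E_{\rm OW}=\min\Big\{1,\frac65\gamma^2\Big\},\qquad E_G=4\gamma\theta_*,\qquad
\theta_*=\begin{cases}1+\gamma-\sqrt{\gamma^2+2\gamma},&\gamma<1/4,\\ \sqrt{\gamma^2+1/2}-\gamma,&\gamma\geq1/4.\end{cases}
\]

\begin{theorem}\label{T5}
Assume (A1)--(A3). Then
\begin{align}
\mathbb E\big(\widehat f_{\rm OW}(x_0)-f(x_0)\big)^2&=M^{-E_{\rm OW}+o(1)},\label{rOW}\\
\inf_H\mathbb E\big(\widehat f_{G,H}(x_0)-f(x_0)\big)^2&=M^{-E_G+o(1)}.\label{rG}
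\end{align}
The infimum is over all bandwidths depending on $f$ and on the odd observations. For $\gamma\geq1/4$ a non-random bandwidth attains the exponent.
\end{theorem}

\section{\label{num}Numerical comparison of the exponents}

Table \ref{tab} lists values of the three exponents. They are computed from the formulas above, not from simulations.

\begin{table}[ht]
\begin{center}
\begin{tabular}{c|cccccc}
\hline
$\gamma^2$&$1/16$&$1/4$&$1/2$&$50/69$&$5/6$&$2$\\ \hline
Optimal Weights, $E_{\rm OW}$&0.075&0.300&0.600&0.870&1&1\\
Best Gaussian, $E_G$&0.500&0.732&0.828&0.870&0.883&0.944\\
Best monotone, $E_*$&0.686&0.949&1&1&1&1\\ \hline
\end{tabular}
\end{center}
\caption{\small The risk is $M^{-E+o(1)}$, so a larger exponent is better.}\label{tab}
\end{table}

To compare them for all $\gamma$, note that $\theta_*$ is the unique root in $(0,1)$ of $4\gamma\theta=v(\theta)$, where $v$ is the decreasing function
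\begin{equation}\label{v}
v(\theta)=1-2\theta^2\ \text{ on }[0,\tfrac12],\qquad v(\theta)=2(1-\theta)^2\ \text{ on }[\tfrac12,1].
\end{equation}
Since $v(t)<1-t^2$ on $(0,1)$, the choice $t=\theta_*$ in (\ref{Estar}) gives $E_G<E_*\leq 1$ for every $\gamma$. Next, $\theta_*$ decreases with $\gamma$ and equals $3\gamma/10$ at $\gamma^2=50/69$. Hence $E_{\rm OW}<E_G$ below this point and $E_{\rm OW}>E_G$ above it. Finally $E_*\geq\min\{1,2\gamma^2\}$, so $E_{\rm OW}=E_*$ exactly when $\gamma^2\geq5/6$.

These are asymptotic statements for windows much larger than the patches. They do not cover the filter without splitting, nor the small windows used in the experiments of \citep{JGL}.

\section{\label{proofs}Proofs of the main results}

By scaling we take $\sigma=1$ throughout.

\subsection{Proof of Theorem \ref{T1}}

The case of a constant image is immediate, so let $f$ be non-constant. When we consider one run $\mathbf J$, we translate and possibly reflect the gray scale so that
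\begin{equation}\label{std}
\min_{\mathbf J}f=0,\quad\max_{\mathbf J}f=b,\quad\sum_{\mathbf J}f^2\leq1,\quad f(y)\notin(0,b)\ \text{ for }y\notin\mathbf J.
\end{equation}
For $x,y\in\mathbf J$ we then have $\rho_x(y)^2\leq f(x)^2+f(y)^2$. Uniform weights on $\mathbf J$ give $g_x^*\leq f(x)^2+2/\card\mathbf J$. Hence $\sum_{\mathbf J}g_x^*\leq3$, which proves the upper bound.

Let $\nu(x,r)=\card\{y:\rho_x(y)\leq r\}$.

\begin{lemma}\label{greedy}
We have $\kappa(f)\leq256\sum_xg_x^*$.
\end{lemma}

\begin{proof}
Let $r_x=\min\{r>0:r^2\nu(x,r)\geq1\}$. Weights with $\sum w\rho_x<r_x/4$ put mass at least $1/2$ on $\{\rho_x\leq r_x/2\}$, a set of fewer than $4/r_x^2$ pixels, and so satisfy $\sum w^2\geq r_x^2/16$. Thus $g_x^*\geq r_x^2/16$.

Examine the pixels by increasing $r_x$, and declare $x$ a center if no earlier center $z$ has $\rho_x(z)\leq2r_x$. The sets $\{\rho_z\leq r_z\}$ of distinct centers $z$ are disjoint. Every $y$ in such a set has $r_y>r_z/2$, since otherwise a center chosen before $z$ would lie within $2r_y+r_z\leq2r_z$ of $z$. Each set thus contributes at least $1/4$ to $\Sigma=\sum_yr_y^2$, and there are at most $4\Sigma$ centers.

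Cut the ordered list into at most $8\Sigma$ blocks, each lying on one side of a common nearest center. The squared distances of all pixels to their nearest centers sum to at most $4\Sigma$. In each block, starting from the end closest to the center, remove successively the longest segment whose squared deviations from its first level sum to at most $1$. These segments are runs. For each segment but the last, the squared distances to the center, summed over the segment and the next pixel, exceed $1$. A pixel is counted at most twice, so $\kappa(f)\leq8\Sigma+8\Sigma\leq256\sum_xg_x^*$.
\end{proof}

It remains to control the cancellations in the bias. Let $a=a_x$ be the bandwidth of $w=w_x^*$, and let $\lambda=\sum w\rho_x$. By (\ref{tri}),
\[
w=\lambda(a-\rho_x)^+,\qquad\sum w^2=\lambda(a-\lambda),\qquad g_x^*=\lambda a\leq a^2.
\]
Let $\epsilon=1/15360$, and call $x$ \emph{exceptional} if $R_x(w)<\epsilon g_x^*$. For such $x$ we have $\lambda\geq0.9a$ and $\sum w^2\leq\epsilon a^2$, and the bias is at most $0.1a$ in absolute value. So the pixels with levels in $(f(x),f(x)+a)$ contribute at least $0.4a$ to $\lambda$, and so do those with levels in $(f(x)-a,f(x))$. By the Cauchy--Schwarz inequality, $\sum\rho_x^2\geq0.16/\epsilon>1$ on each of these two sets.

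Let $x$ belong to a run $\mathbf J$ as in (\ref{std}). On the first set $f\geq\rho_x$, so this set is not contained in $\mathbf J$, and $f(x)+a>b$. If $f(x)\geq2a$, the second set would lie in $\mathbf J$ and satisfy $f\geq\rho_x$, which is impossible. Hence $b<3a$. Moreover, each pixel with $\rho_x\leq a/2$ has weight at least $0.45a^2$, so $\nu(x,a/2)\leq5\epsilon/a^2$.

Divide $[0,b]$ into six equal intervals, and in each consider the exceptional pixel of $\mathbf J$ with the largest $a$, if there is one. The last two bounds show that the sum of $g^*$ over the exceptional pixels of $\mathbf J$ in this interval is at most $5\epsilon$. By Lemma \ref{greedy}, the sum over all exceptional pixels is at most $30\epsilon\kappa(f)\leq\frac12\sum g_x^*$. Therefore $n\,\MSE^*(f)\geq\frac\epsilon2\sum g_x^*\geq c\,\kappa(f)$.

\subsection{Proof of Theorem \ref{T2}}

By Theorem \ref{T1}, the upper bound is a consequence of the following lemma.

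\begin{lemma}\label{run}
Let $\Lambda=2(\ln4n)^{1/6}$. For every run $\mathbf J$,
\[
\sum_{x\in\mathbf J}\inf_{H>0}g_{\rho_x}(w_x^{G,H})\leq C\Lambda^2.
\]
\end{lemma}

\begin{proof}
Assume (\ref{std}). If $\mathbf J=\mathbf I$, let $H\to\infty$ to obtain uniform weights. Otherwise define, for $s\in[0,b]$,
\[
\Phi(s,H)=H^2\sum_{y\notin\mathbf J}e^{-(f(y)-s)^2/H^2}.
\]
This increases continuously in $H$ from $0$ to $\infty$; let $H(s)$ solve $\Phi(s,H)=1$. The terms of $\Phi(s,H(s))$ form a probability distribution $\pi_s$. Let $\ell(s)$ be the mean of $(f(y)-s)^2/H(s)^2$ under $\pi_s$, and put $u(s)=s/H(s)$. The entropy of $\pi_s$ equals $\ell(s)-\ln H(s)^2$ and is at most $\ln n$, so
\begin{equation}\label{ent}
\ell(s)\leq\ln(nH(s)^2).
\end{equation}

\emph{Two bandwidths.} Let $x\in\mathbf J$, $s=f(x)$ and $W=\sum_{y\in\mathbf I}G(\rho_x(y)/H)$. The inequalities $(\sum w\rho_x)^2\leq\sum w\rho_x^2$, $\sum w^2\leq1/W$, and $\rho_x^2\leq s^2+f^2$ on $\mathbf J$ give
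\[
g_{\rho_x}(w_x^{G,H})\leq s^2+\frac1W\Big(2+\sum_{y\notin\mathbf J}\rho_x(y)^2e^{-\rho_x(y)^2/H^2}\Big).
\]
For $H=H(s)$ the last sum equals $\ell(s)$, and $W\geq H(s)^{-2}$. For $H=H(s)/2$ it is at most $1$, because $te^{-3t}\leq1$, and $W\geq\nu(x,H)/e$. Thus
\begin{equation}\label{two}
\inf_Hg_{\rho_x}(w_x^{G,H})\leq s^2+\min\Big\{(2+\ell(s))H(s)^2,\ \frac{3e}{\nu(x,H(s)/2)}\Big\}.
\end{equation}

\emph{Variation of $H$ and $u$.} If $0<s<s'\leq b$ and $y\notin\mathbf J$, then $|f(y)-s'|/s'\leq|f(y)-s|/s$. Hence $\Phi(s',H(s)s'/s)\geq1$, which shows that $u$ is non-decreasing.

If $|s'-s|=\beta H(s)$ and $q\geq1$, Jensen's inequality under $\pi_s$ gives, with $\ell=\ell(s)$,
\begin{equation}\label{jen}
\ln\Phi(s',qH(s))\geq2\ln q+\ell-(\sqrt\ell+\beta)^2/q^2.
\end{equation}
Whenever the right side is non-negative, $H(s')\leq qH(s)$. This is the case for $q=1+\beta$, since by convexity $(\sqrt\ell+\beta)^2/q^2\leq(\ell+\beta)/q\leq\ell+\ln q$. So $H$ is $1$-Lipschitz.

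Call $s$ \emph{bad} if $u(s)\leq1/2$ or $\ell(s)\geq\Lambda^2u(s)^2$. We claim that
\begin{equation}\label{step}
u(s')\geq u(s)+\tfrac1{10}\quad\text{if $s$ is bad and }s'=s+H(s)/4\leq b.
\end{equation}
Write $u=u(s)$. If $u\leq1/2$, the Lipschitz property gives $u(s')\geq\frac45(u+\frac14)\geq u+\frac1{10}$. Otherwise $\sqrt\ell\geq2u$, and the right side of (\ref{jen}) is non-negative for $\beta=1/4$ and $q=1+1/(8u)\leq5/4$. Then $u(s')\geq(u+\frac14)/q=u+1/(8q)$, which proves (\ref{step}).

Every bad $s$ also satisfies $u(s)\leq\Lambda^2$. Indeed, if $u(s)>1/2$, then $H(s)<2$, and (\ref{ent}) gives $u(s)\leq\sqrt{\ln4n}/\Lambda$.

\emph{Summation.} Let $s_1$ be the smallest bad level of a pixel of $\mathbf J$, and $s_{j+1}$ the smallest one exceeding $s_j+H(s_j)/4$. By (\ref{step}) and the monotonicity of $u$, there are at most $1+10\Lambda^2$ such levels. On $[s_j,s_j+H(s_j)/4]$ we have $H(s)/2\geq H(s_j)/4$. So the second term of the minimum in (\ref{two}) sums to at most $3e$ over the pixels of $\mathbf J$ with levels in this interval. At a level which is not bad, the first term is at most $(8+\Lambda^2)s^2$. Since $\sum_{\mathbf J}f^2\leq1$, the lemma follows.
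\end{proof}

The lower bounds in Theorems \ref{T2} and \ref{T3} use the same construction. Given an integer $q\geq1$, put $\zeta=q^{-3/2}$, and give $q$ pixels the levels $1+j\zeta$, $0\leq j<q$. We call them \emph{specks}. They form a run, and their levels lie in $[1,2]$.

\begin{lemma}\label{speck}
Suppose that all other levels lie in $[0,1/4]$. Let $K$ be as in Theorem \ref{T3} and let $x$ be a speck. Then $R_x(w_x^{K,H})\geq c_K$ if the specks have total weight at most $1/8$, or if $H\leq8\zeta$.
\end{lemma}

\begin{proof}
If the specks have total weight at most $1/8$, the estimate has mean at most $1/2$, and the risk is at least $1/4$. Otherwise let $H\leq8\zeta$. The sum of $K(\rho_x/H)$ over the specks is at most $C_K=1+16\int_0^\infty K$. So $x$ itself has weight at least $1/(8C_K)$, which bounds the variance from below.
\end{proof}

Take $q=\lfloor(\ln n)^{1/3}\rfloor$ specks on a background of level $0$. Then $\kappa(f)\leq2$, so $\MSE^*(f)\leq6/n$. If $H>8\zeta$, then $H^2>64/\ln n$, and at a speck each background pixel has $G(\rho_x/H)\geq n^{-1/16}$. The specks then have total weight at most $qn^{1/16}/(n-q)\leq1/8$ for large $n$. Hence Lemma \ref{speck} applies for every $H$, and $\MSE_G^{\rm loc}(f)\geq cq/n$. This proves Theorem \ref{T2}.

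\subsection{Proof of Theorem \ref{T3}}

Rescaling $K$, we may assume $K(1)\geq1/2$. Take $H=n^{-3/8}$ and divide the gray scale into consecutive bins of width $H$, the $i$-th containing $n_i$ pixels. For $x$ in bin $i$, the normalizing sum of the weights is at least $n_i/2$, so
\[
g_{\rho_x}(w_x^{K,H})\leq\frac2{n_i}\Big(1+H^2\sum_jn_j(|i-j|+1)^2K\big((|i-j|-1)^+\big)\Big).
\]
The sum over $x$ is at most twice the number of occupied bins plus $C_KnH^2=C_Kn^{1/4}$. A run meeting $j\geq3$ bins satisfies $H^2\sum_{i=1}^{j-2}i^2\leq1$, so $j\leq Cn^{1/4}$. Thus $n\,\MSE_K^{\rm glob}(f)\leq C_Kn^{1/4}\kappa(f)$, and Theorem \ref{T1} gives the upper bound.

For the lower bound take $q=\lfloor n^{1/4}\rfloor$ specks, $\lfloor n/2\rfloor$ pixels of level $0$, and the rest of level $\zeta$. Then $\MSE^*(f)\leq9/n$. If $H\leq8\zeta$, the specks have total risk at least $c_Kq$ by Lemma \ref{speck}. If $H>8\zeta$, each pixel of level $0$ gives weight at least $1/6$ to the level $\zeta$, and has bias at least $\zeta/6$. These pixels have total risk at least $cn\zeta^2\geq cn^{1/4}$. This proves Theorem \ref{T3}.

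\subsection{Proof of Theorem \ref{T4}}

Let $p$ be the total weight of the wrong pixels, and put $Q=p^2+\sum w^2$. The weights are independent of the even observations, so by (A2)
\[
\mathbb E\big(\widehat f(x_0)-f(x_0)\big)^2=\mathbb E\Big(\delta^2p^2+\sum w^2\Big)=M^{o(1)}\,\mathbb EQ.
\]
Since $1/M\leq Q\leq2$, events of probability $O(M^{-2})$ can be ignored.

Put $\tau=\sqrt{12m\ln M}$, so that $\ln M=o(\tau)$ and $\tau=o(m)$. Introduce the vectors $\varepsilon_x=(\varepsilon(x+z))_{z\in\mathbf V}$, $\varepsilon_0=\varepsilon_{x_0}$ and $\Delta_x=(f(x+z)-f(x_0+z))_{z\in\mathbf V}$. For $x\neq x_0$,
\begin{equation}\label{dec}
d^2(x)=2+\frac\tau m\big(S+X(x)\big),
\end{equation}
where $S=(\|\varepsilon_0\|^2-m)/\tau$ is common to all pixels and
\begin{equation}\label{X}
\tau\big(X(x)-\gamma(x)\big)=\|\varepsilon_x\|^2-m+2\langle\varepsilon_x,\Delta_x-\varepsilon_0\rangle-2\langle\Delta_x,\varepsilon_0\rangle.
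\end{equation}

\begin{lemma}\label{MD}
Let $P=P_M$ be a centered polynomial of degree two in independent standard normal variables. Suppose that its quadratic part has bounded operator norm, and that $\mathrm{Var}\,P=(6\omega+o(1))m$ with $\omega>0$. Then, uniformly for bounded $t$,
\[
\mathbb P(P\leq-t\tau)=M^{-(t^+)^2/\omega+o(1)}.
\]
\end{lemma}

\begin{proof}
After a rotation, $P=\sum_i(a_i(\xi_i^2-1)+b_i\xi_i)$ with independent standard normal $\xi_i$ and bounded $a_i$. As $\lambda\to0$,
\[
\ln\mathbb Ee^{\lambda P}=\sum_i\Big(-\lambda a_i-\frac{\ln(1-2\lambda a_i)}2+\frac{\lambda^2b_i^2}{2-4\lambda a_i}\Big)=\frac{\lambda^2}2(1+O(\lambda))\mathrm{Var}\,P.
\]
With $\lambda=\theta\ln M/\tau$ this equals $(\omega\theta^2/4+o(1))\ln M$ for each real $\theta$. The limit $\omega\theta^2/4$ is finite and differentiable. By the G\"artner--Ellis theorem \citep[Theorem 2.3.6]{DZ}, $P/\tau$ therefore satisfies the large deviation principle with speed $\ln M$, the rate being the Legendre transform $t^2/\omega$. This gives the claim for each $t$, and monotonicity in $t$ gives uniformity.
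\end{proof}

The lemma holds for every sequence $P_M$, so it is uniform over families which satisfy its hypotheses uniformly. It applies to $\pm\tau S$ with $\omega=1/3$. It applies to (\ref{X}) with $\omega=1$, even if the two patches overlap. Indeed, the $m$ products in $\langle\varepsilon_x,\varepsilon_0\rangle$ involve distinct pairs of distinct variables, and $\|\Delta_x\|^2=O(\tau)$, so the variance is $2m+4m+o(m)$. With $T=\max\{1,-\min_{x\neq x_0}X(x)\}$ we obtain
\begin{equation}\label{tails}
\mathbb P(\pm S\geq s)=M^{-3s^2+o(1)}\ \ (s\geq0),\qquad\mathbb P(T\geq t)\leq M^{1-t^2+o(1)}\ \ (t\geq1).
\end{equation}

Let $A(t)$ be the number of pixels $x\in\mathbf U\setminus\{x_0\}$ with $X(x)\leq-t$, and $B(t)$ the number of wrong pixels among them. Put $\alpha(t)=1-(t^+)^2$.

\begin{lemma}\label{prof}
There is an event $\Omega$ of probability $1-O(M^{-2})$ on which $|S|\leq1$, $T\leq2$ and
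\[
1+A(t)=M^{\alpha(t)^++o(1)},\qquad1+B(t)=M^{\alpha(t+\gamma)^++o(1)}.
\]
The terms $o(1)$ are uniform on $\Omega$ and in $t\in\mathbb R$.
\end{lemma}

\begin{proof}
The bounds on $S$ and $T$ follow from (\ref{tails}). Except with probability $O(M^{-3})$, we also have $|\langle\Delta_x,\varepsilon_0\rangle|\leq3\|\Delta_x\|\sqrt{\ln M}=o(\tau)$ for all $x$. Condition on a value of $\varepsilon_0$ with this property and with $|S|\leq1$. Discard the $O(m)$ pixels whose patches meet that of $x_0$. For the others, (\ref{X}) has conditional mean $o(\tau)$ and conditional variance $2m+4\|\Delta_x-\varepsilon_0\|^2=(6+o(1))m$. By Lemma \ref{MD}, for fixed $t$,
\[
\mathbb P(X(x)\leq-t\mid\varepsilon_0)=M^{-((t+\gamma(x))^+)^2+o(1)}.
\]
By (A3), the two counts over the remaining pixels have conditional means $M^{\alpha(t)+o(1)}$ and $M^{\alpha(t+\gamma)+o(1)}$.

Group these pixels by their coordinates modulo the side of the patch. There are $O(m)$ groups, and within a group the $X(x)$ are conditionally independent. By Bernstein's inequality, a group count with mean $\mu$ differs from $\mu$ by at most $\mu/2+\ln^2M$, except with probability $2e^{-c\ln^2M}$. Since $m\ln^2M=M^{o(1)}$, this proves the two estimates for any finite set of values of $t$.

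The counts are monotone in $t$ and lie between $0$ and $M$. The limiting exponents are continuous, equal to $1$ for $t\leq-\gamma$ and to $0$ for $t\geq1$. A grid on $[-\gamma,1]$ whose mesh tends to $0$ slowly enough therefore gives uniformity.
\end{proof}

We now prove the lower bound. If $t_*=0$, it follows from $Q\geq1/M$. Let $t_*>0$, so that $\alpha(t_*)=E_*$ and $\alpha(t_*+\gamma)=E_*/2>0$, and work on $\Omega$. The weights of a monotone filter are a mixture of the point mass at $x_0$ and of uniform distributions on sets $\{X\leq-t\}$.

Suppose that the point mass and the sets with $t\geq t_*$ make up at least half of the mixture. Then $1+A(t_*)$ pixels carry weight at least $1/2$, and $\sum w^2\geq M^{-E_*+o(1)}$. Otherwise, because $\alpha(t)-\alpha(t+\gamma)$ is non-decreasing,
\[
p\geq\frac12\inf_{t\leq t_*}\frac{B(t)}{A(t)}=M^{-E_*/2+o(1)}.
\]
In both cases $Q\geq M^{-E_*+o(1)}$, as required.

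For the upper bound we treat triangular weights with a general offset.

\begin{lemma}\label{off}
Let $w=w_\rho$ with $\rho=(d-b)^+$. Suppose that $\rho$ vanishes at $k\geq1$ or more pixels, and that $b^2\leq2+(S-t)\tau/m$ with $|t|\leq1$. Then on $\Omega$, uniformly in $b$, $k$ and $t$,
\[
Q\leq M^{o(1)}\big(k^{-1}+k^{-2}M^{2\alpha(t+\gamma)}\big).
\]
\end{lemma}

\begin{proof}
Comparison with uniform weights on $\{\rho=0\}$ gives $g_\rho(w)\leq1/k$. Hence $\sum w^2\leq1/k$ and $\sum w\rho\leq k^{-1/2}$. By (\ref{tri}) the pixels with $\rho=0$ all have the largest weight, so $w\leq1/k$. Let $\epsilon=1/\ln M$. By (\ref{dec}), $X(x)>-t+\epsilon$ implies $\rho(x)\geq\epsilon\tau/(4m)$ for large $M$. Therefore
\[
p\leq\frac{B(t-\epsilon)}k+\frac{4m}{\epsilon\tau\sqrt k},
\]
and Lemma \ref{prof} concludes the proof.
\end{proof}

Take $k=\lceil M^{E_*-\epsilon}\rceil$ with $0<\epsilon<E_*$. On $\Omega$ we have $A(t_*)\geq k$ for large $M$, so Lemma \ref{off} applies with $b=d_{(k)}$ and $t=t_*$. We always have $2\alpha(t_*+\gamma)\leq E_*$, since $t_*=0$ means $\gamma^2\geq1/2$. Hence $Q\leq M^{-E_*+2\epsilon+o(1)}$ on $\Omega$. Letting $\epsilon\to0$ slowly completes the proof of Theorem \ref{T4}.

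\subsection{Proof of Theorem \ref{T5}}

Let $F$ be a continuous function. Cutting $[-1,1]$ and $[1,2]$ into short intervals and using (\ref{tails}), we get
\begin{align}
\mathbb E\big(M^{-F(S)};\Omega\big)&\leq M^{-\min_{|s|\leq1}(3s^2+F(s))+o(1)},\label{avS}\\
\mathbb E\big(M^{-F(T)};\Omega\big)&\leq M^{-\min_{1\leq t\leq2}(t^2-1+F(t))+o(1)}.\label{avT}
\end{align}

We first prove (\ref{rOW}). By (\ref{dec}), the function $(d-\sqrt2)^+$ vanishes exactly at $x_0$ and on $\{X\leq-S\}$. Lemma \ref{off} with $t=S$ and $k=1+A(S)$ gives, on $\Omega$,
\[
Q\leq M^{o(1)}\big(M^{-\alpha(S)}+M^{-2(\alpha(S)-\alpha(S+\gamma))}\big).
\]
We have $3s^2+\alpha(s)\geq1$. The function $3s^2+2(\alpha(s)-\alpha(s+\gamma))$ is at least $2\gamma^2$ for $s\geq0$. For $s\leq0$ it equals $3s^2+2((s+\gamma)^+)^2$, whose minimum is $6\gamma^2/5$, reached at $s=-2\gamma/5$. So (\ref{avS}) gives the upper bound.

Since $Q\geq1/M$, the lower bound needs a proof only when $6\gamma^2/5<1$. The event $\Omega\cap\{S\leq-2\gamma/5\}$ then has probability $M^{-12\gamma^2/25+o(1)}$. On it, at least $B(-2\gamma/5)=M^{1-9\gamma^2/25+o(1)}$ wrong pixels have the largest weight, which is at least $1/M$. Thus $p^2\geq M^{-18\gamma^2/25+o(1)}$ on this event, and (\ref{rOW}) follows.

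We next prove (\ref{rG}). Deleting the central weight and renormalizing changes $Q$ by a factor of at most $4$, so we do this. By (\ref{dec}) the weights are then proportional to $M^{-2\theta X(x)}$, where $\theta=\tau/(2mH^2\ln M)\geq0$. Let $Z(\theta)$ be the sum of these numbers, and $Z_1(\theta)$ their sum over the wrong pixels. Then
\[
p=Z_1(\theta)/Z(\theta),\qquad\sum w^2=Z(2\theta)/Z(\theta)^2.
\]
Put $\psi(\theta)=\max_{0\leq t\leq1}(1-t^2+2\theta t)$. This equals $1+\theta^2$ for $\theta\leq1$ and $2\theta$ for $\theta\geq1$, and the function (\ref{v}) is $v(\theta)=2\psi(\theta)-\psi(2\theta)$. On $\Omega$, uniformly in $\theta\in[0,2]$,
\begin{equation}\label{Z}
\begin{gathered}
M^{\psi(\theta)+o(1)}\leq Z(\theta)\leq M^{o(1)}\big(M^{\psi(\theta)}+M^{2\theta T}\big),\\
M^{\psi(\theta)-2\theta\gamma+o(1)}\leq Z_1(\theta)\leq M^{o(1)}\big(M^{\psi(\theta)-2\theta\gamma}+M^{2\theta T}\big).
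\end{gathered}
\end{equation}
Indeed, the lower bound on $Z$ follows from $Z(\theta)\geq A(t)M^{2\theta t}$, $0\leq t<1$, and Lemma \ref{prof}. For the upper bound, the pixels with $X>0$ contribute at most $M$. Those with $-1<X\leq0$ contribute at most $M^{\psi(\theta)+o(1)}$, as we see by cutting this range into $\lceil\ln M\rceil$ equal intervals. The remaining $M^{o(1)}$ pixels contribute at most $M^{2\theta T}$ each. For $Z_1$ we use $B$ and shift the three ranges by $\gamma$.

By (\ref{tails}), with probability tending to $1$ the event $\Omega$ holds and $T\leq1+o(1)$. In that case (\ref{Z}) and $2\theta\leq\psi(\theta)$ give $p^2\geq M^{-4\gamma\theta_*+o(1)}$ for all $\theta\leq\theta_*$, and $\sum w^2\geq M^{-v(\theta_*)+o(1)}$ for $\theta=\theta_*$. The last bound extends to all $\theta\geq\theta_*$, because the convexity of $\ln Z$ makes $Z(2\theta)/Z(\theta)^2$ non-decreasing. Since $4\gamma\theta_*=v(\theta_*)=E_G$, we have $Q\geq M^{-E_G+o(1)}$ for all bandwidths simultaneously. This is the lower bound in (\ref{rG}).

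For the upper bound choose $\theta=\theta(T)$, where $\theta(t)\in[0,\theta_*]$ is continuous in $t$. By (\ref{Z}), $Q\leq M^{-F(T)+o(1)}$ on $\Omega$, with
\[
F(t)=\min\{v(\theta),\ 4\gamma\theta,\ 2(1+\theta^2-2\theta t)\},\qquad\theta=\theta(t).
\]
By (\ref{avT}), it suffices to make $t^2-1+F(t)\geq E_G$ on $[1,2]$. The first term of the minimum is always at least $v(\theta_*)=E_G$.

If $\gamma\geq1/4$, take the constant $\theta=\theta_*\leq1/2$. The second term equals $E_G$, and for the third
\[
t^2-1+2(1+\theta_*^2-2\theta_*t)=(t-2\theta_*)^2+v(\theta_*)\geq E_G.
\]

If $\gamma<1/4$, take $\theta=(\theta_*-(t-1)/(2\gamma))^+$. Then $t^2-1+4\gamma\theta\geq2(t-1)+4\gamma\theta\geq E_G$. The third term equals $2$ if $\theta=0$. If $\theta>0$, the identity $2\gamma\theta_*=(1-\theta_*)^2$ gives $(1-\theta_*)/(2\gamma)\geq\theta$, and hence
\[
1+\theta^2-2\theta t\geq(1-\theta_*)^2+2(t-1)\Big(\frac{1-\theta_*}{2\gamma}-\theta\Big)\geq\frac{E_G}2.
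\]
This completes the proof of Theorem \ref{T5}.

\section{Conclusion}

We have compared the optimal weights of \citep{JGL} with Gaussian weights and with the best monotone weights. The findings are as follows.
\begin{enumerate}
\item For oracle filters searching the whole image, the largest gain over the Gaussian kernel with local bandwidths is of order $(\ln n)^{1/3}$. The largest gain over a single bandwidth is of order $n^{1/4}$.
\item For computable filters with splitting, under (A1)--(A3), no non-increasing kernel has an exponent above $E_*$. The Gaussian kernel misses this bound by a power of $M$, whatever its bandwidth.
\item In the same model the Optimal Weights Filter reaches the bound exactly when $\gamma^2\geq5/6$, and is worse than the best Gaussian filter when $\gamma^2<50/69$.
\item This loss comes from the fixed offset $\sqrt2\sigma$ and not from the triangular kernel. Replacing the offset by an order statistic of the distances, with a rank depending on $\gamma$, restores the exponent $E_*$.
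\end{enumerate}

\end{document}
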